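# GENIUS-MAWII Revisited: A Short Proof of Consistency and Asymptotic Normality with Many Weak Invalid Instruments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mendelian randomization often relies on many genetic instruments, each weak and possibly invalid. Ye, Liu, Sun and Tchetgen Tchetgen (2024) introduced the GENIUS-MAWII estimator for this setting. With $m$ instruments and $n$ observations, their main theorem gives consistency when $m^2/n\to0$ and asymptotic normality when $m^3/n\to0$. We give a short, self-contained proof for the same estimator, with the same rates and variance formula. One algebraic identity replaces the analysis of the gradient and Hessian, and elementary moment bounds control the nuisance estimators. We make explicit a condition on kernel smoothing that the original proof uses in a stronger form, and we show by example that it cannot be deleted.

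*Keywords:* continuous updating; instrumental variables; leverage; Lindeberg's method; many weak moments; nuisance parameters

## 1 Introduction

### 1.1 Challenges in the asymptotic analysis

In Mendelian randomization, single nucleotide polymorphisms (SNPs) serve as instrumental variables (IVs) for an exposure. Typically each SNP carries little information, and many affect the outcome directly. Lewbel (2012) and Tchetgen Tchetgen et al. (2021) showed that heteroscedasticity of the exposure can identify the causal effect despite such direct effects. Ye et al. (2024) combined this idea with the continuous updating estimator (CUE) of Hansen et al. (1996), and called the result GENIUS-MAWII.

Two features make this estimator hard to analyze. First, the noise in its $m$ sample moments can be as large as the signal, so the score has a quadratic term that does not vanish. Second, the moments contain a growing number of regression coefficients and two kernel regressions, all fitted on the same sample.

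### 1.2 Prior work

Han and Phillips (2006) separated signal from noise in objectives with many moments. Newey and Windmeijer (2009) proved asymptotic normality of the CUE without nuisance parameters, and the variance formula below is theirs.

Ye et al. (2024, Theorem 2) extended that result to GENIUS-MAWII. Their proof has nine lemmas. It uses the matrix concentration inequality of Tropp (2016) and the kernel linearization theory of Newey and McFadden (1994). It compares the objective, gradient and Hessian with their known-nuisance versions, and ends by invoking Theorem 3 of Newey and Windmeijer (2009). We know of no other proof.

Wang et al. (2025) and Zhang et al. (2025) allow more flexible nuisance estimators. They use cross-fitting, and so study a different estimator. Moreira et al. (2026) exploit the rational form of the linear CUE objective to compute its global minimum.

### 1.3 Our contributions

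We prove the theorem directly, including the part previously delegated to Newey and Windmeijer (2009). Beyond elementary probability and linear algebra, we quote only Hoeffding's inequality. There are three simplifications.

1. **An exact expansion.** Completing a square gives consistency, the convergence rate and the asymptotic representation. The objective is never differentiated.
2. **Two bounds for the nuisance estimators.** We bound the sum and the sum of squares of the errors in the individual moments. The second bound controls all the weight matrices by the Cauchy–Schwarz inequality. No rate for the regression coefficients and no kernel linearization is needed.
3. **A direct central limit argument.** Replacing the observations by Gaussian vectors costs $O(\sqrt{m^3/n})$. The Gaussian score is conditionally normal, so no martingale or U-statistic limit theorem is needed.

Several ingredients are borrowed. The replacement method is Lindeberg's (1922); see Chatterjee (2006) for nonlinear statistics and Navjeevan (2023) for IV tests. The Gaussian conditioning argument comes from Moreira (2003) and Kleibergen (2005). Comparison with the minimizer of a quadratic is standard (Pollard, 1985), as are conditional moment calculations with a hat matrix (e.g., Cattaneo et al., 2019). Our estimate (S9) is a version of Lemma A1 of Newey and Windmeijer (2009).

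Section 2 recalls the estimator, Section 3 states the theorem and outlines the argument, and Section 4 discusses its scope. Complete proofs are in the supplement that follows the references.

## 2 Review of the GENIUS-MAWII estimator

The data are $n$ independent copies $O_i$ of $O=(Z,X,A,Y)$. Here $Z\in\{0,1,2\}^m$ holds the SNPs, $X$ the covariates including an intercept, $A$ the exposure and $Y$ the outcome. The law of $O$ may depend on $n$, but constants in the assumptions do not. With $U$ an unmeasured confounder, the model is

$$
\begin{aligned}
E(Y\mid A,U,Z,X)&=\beta_0A+\alpha(Z,X)+\xi_y(U,X),\\
E(A\mid U,Z,X)&=\gamma(Z,X)+\xi_a(U,X),\qquad Z\perp U\mid X .
\end{aligned}\tag{1}
$$

Put $V=(X^T,Z^T)^T$ and

$$
W=Z-E(Z\mid X),\qquad R_A=A-E(A\mid V),\qquad R_Y=Y-E(Y\mid V).
$$

With $\omega_0(X)=E(R_AR_Y\mid X)$ and $\theta_0(X)=E(R_A^2\mid X)$, the moment function is

$$
g_i(\beta)=W_i\big[R_{Ai}R_{Yi}-\omega_0(X_i)-\beta\{R_{Ai}^2-\theta_0(X_i)\}\big]=g_i+(\beta-\beta_0)G_i. \tag{2}
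$$

The last equality defines $g_i$ and $G_i$. Model (1) implies $Eg_i=0$. Write $G=EG_i$, $\Omega(\beta)=E\{g_i(\beta)g_i(\beta)^T\}$ and $\Omega=\Omega(\beta_0)$.

The feasible version $\hat g_i(\beta)$ uses least squares residuals $\hat W_i,\hat R_{Ai},\hat R_{Yi}$, from regressing $Z$ on $X$ and $(A,Y)$ on $V$. It replaces $\omega_0(X_i)$ and $\theta_0(X_i)$ by $\sum_jL_{ij}\hat R_{Aj}\hat R_{Yj}$ and $\sum_jL_{ij}\hat R_{Aj}^2$, where

$$
L_{ij}=\frac{K_\sigma(X_i-X_j)}{\sum_lK_\sigma(X_i-X_l)},\qquad K_\sigma(x)=\sigma^{-d}K(x/\sigma).
$$

The kernel acts on the $d$ nonconstant covariates, whose density is $f_0$. If $d=0$, we set $K_\sigma=f_0=1$, so that $L$ takes sample means.

For a compact set $B$ containing $\beta_0$, the estimator $\hat\beta$ minimizes over $B$ the objective

$$
\hat Q(\beta)=\tfrac12\,\hat g(\beta)^T\Big\{\frac1n\sum_i\hat g_i(\beta)\hat g_i(\beta)^T\Big\}^{-1}\hat g(\beta),\qquad \hat g(\beta)=\frac1n\sum_i\hat g_i(\beta).
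$$

## 3 Asymptotic theory with many weak invalid IVs

We number the assumptions as Ye et al. (2024) do. The letters $c,C$ denote positive constants that may change between uses.

**Assumption 1** (many weak moments). For some $\mu_n\to\infty$, we have $c\mu_n^2\le nG^T\Omega^{-1}G\le C\mu_n^2$ and $m\le C\mu_n^2$.

**Assumption 2** (nuisance models). $X$ is bounded and has fixed dimension. $E(Z\mid X)$ is linear in $X$, and $E(A\mid V)$ and $E(Y\mid V)$ are linear in $V$.

The kernel estimators are centered at the smoothed functions

$$
\bar f(x)=EK_\sigma(x-X),\quad
\bar\omega(x)=\frac{E\{K_\sigma(x-X)\omega_0(X)\}}{\bar f(x)},\quad
\bar\theta(x)=\frac{E\{K_\sigma(x-X)\theta_0(X)\}}{\bar f(x)}.
$$

Let $\rho_n^2=E\{\bar\omega(X)-\omega_0(X)\}^2+E\{\bar\theta(X)-\theta_0(X)\}^2$.

**Assumption K** (smoothing). (i) On the support of $X$, $\bar f\ge cf_0$ and $|\bar\omega|+|\bar\theta|\le C$. (ii) $m\rho_n^2\to0$.

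**Theorem 1** (Ye et al., 2024, Theorem 2). *Suppose that (1), Assumptions 1, 2 and K, and the regularity Assumptions 3–5 in Section C.1 hold. If $m^2/n\to0$, then $\hat\beta\xrightarrow{p}\beta_0$. If $m^3/n\to0$ and $\beta_0$ is interior to $B$, then*

$$
\Big\{\frac1{nG^T\Omega^{-1}G}+\frac{E(G_i^{\perp T}\Omega^{-1}G_i^\perp)}{(nG^T\Omega^{-1}G)^2}\Big\}^{-1/2}(\hat\beta-\beta_0)\xrightarrow{d}N(0,1), \tag{3}
$$

*where $G_i^\perp=G_i-G-E(G_ig_i^T)\Omega^{-1}g_i$.*

Display (3) is the original conclusion after cancelling $\mu_n$. Two of our hypotheses are missing from the original statement, although its proof uses both.

- Interiority of $\beta_0$ is used there for the first-order condition.
- Assumption K follows from a uniform bias bound used in the proof of their Lemma S5 (Section A.1). It holds automatically when there are no covariates. With covariates, the theorem is false if it is simply omitted (Section A.2).

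Conversely, we do not need their Assumption 6 or the two derivative bounds in their Assumption 5.

The proof starts from a robustness property of the kind noted by Ye et al. Since $E(W\mid X)=0$, replacing $(\omega_0,\theta_0)$ by $(\bar\omega,\bar\theta)$ in (2) does not change the mean for any $\beta$. We therefore compare the feasible moments with these smoothed moments. Completing a square gives

$$
2n\{\hat Q(\beta_0+t)-\hat Q(\beta_0)\}=2t\hat S+t^2\hat J_t, \tag{4}
$$

where $\hat J_t=nG^T\Omega(\beta_0+t)^{-1}G+o_p(\mu_n^2)$ uniformly over the parameter set. At the minimizer, (4) is nonpositive, so $|t|\le2|\hat S|/\hat J_t$. This gives consistency and the rate. Comparison with $t=-\hat S/(nG^T\Omega^{-1}G)$ then reduces (3) to a limit theorem for one quadratic form.

## 4 Discussion

The rate $m^3/n\to0$ enters the proof in two places. It makes the estimation error in the score negligible, and it makes the Gaussian replacement error vanish.

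Given Assumption K, the proof needs $K$ only to be bounded and square integrable, so it also covers the Gaussian kernel. The smoother $L$ enters only through Lemma S3. That lemma is immediate, with $k=1$ and no smoothing bias, when $\omega_0$ and $\theta_0$ are fitted by correctly specified least squares on a fixed, bounded, well-conditioned basis.

The exact expansion depends on linearity of the moments in $\beta$. We do not treat nonlinear moments, variance estimation or the overidentification test.

---

# Supplement

## A Additional analytical results

### A.1 Interpretation of Assumption K

Let $\gamma_0=f_0\cdot(1,\omega_0,\theta_0)$ and $\bar\gamma=\bar f\cdot(1,\bar\omega,\bar\theta)$. In proving their Lemma S5, Ye et al. (2024) use

$$
m\sup_x\|\bar\gamma(x)-\gamma_0(x)\|^2\to0 .
$$

They take this from Lemma 8.9 of Newey and McFadden (1994), which presupposes smoothness.

This bound implies Assumption K. Indeed, Assumption 3(ii) makes $f_0$ bounded below and $\omega_0,\theta_0$ bounded. Hence $\bar f\ge f_0/2$ for large $n$, and uniformly in $x$,

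$$
\bar\omega-\omega_0=\{(\bar f\bar\omega-f_0\omega_0)-\omega_0(\bar f-f_0)\}/\bar f=o(m^{-1/2}).
$$

The same holds for $\bar\theta-\theta_0$.

Assumption K is weaker, because it tolerates boundary bias in the density. For example, let the support be a cube, $c\le f_0\le C$, and $\omega_0,\theta_0$ uniformly Lipschitz. Let $K$ be nonnegative and bounded below near the origin. Then K(i) holds and $\rho_n=O(\sigma)$. Since $m\sigma^2=(m^3/n)^{1/4}(\sigma^4\sqrt{nm})^{1/2}$, K(ii) follows from Assumption 3 when $m^3/n\to0$.

### A.2 Failure of the theorem without Assumption K

Take $m=1$ and one covariate $X$, uniform on $[0,1]$, besides the intercept. Let $Z$ be uniform on $\{0,2\}$ and let $U,\varepsilon$ be standard normal, with all four variables independent. Set

$$
A=U+Z\varepsilon,\qquad Y=\phi_n(X)U,\qquad \phi_n(x)=\sqrt2\cos(2\pi nx).
$$

Take $B=[-1,1]$, $K$ the uniform density on $[-1,1]$, and $\sigma=n^{-1/5}$. Then $\beta_0=0$, $W=\pm1$, $\omega_0=\phi_n$, $\theta_0=3$, $G=-2$ and $\Omega(\beta)=4+\beta^2\operatorname{Var}(A^2)$. Model (1) and all six assumptions listed by Ye et al. hold with $\mu_n^2=n$. Thus (3) would give $\sqrt n\hat\beta\xrightarrow{d}N(0,1)$.

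However, $\bar f\ge1/2$, $\bar\theta=3$ and $\sup|\bar\omega|=O\{1/(n\sigma)\}$. So K(i) holds and K(ii) fails. In the notation of Section C, $\epsilon_n\to0$ and $\Phi_t\to5+t^2\operatorname{Var}(A^2)$ uniformly, so (S7) holds. The derivation of (S11) therefore applies, and gives $\sqrt n\hat\beta\xrightarrow{d}N(0,5/4)$.

## B Proof of results in Section 2

We check that $Eg_i=0$, following Ye et al. (2024). The variable $R_Y-\beta_0R_A$ differs from $Y-\beta_0A$ by a function of $V$, and $E(R_A\mid V)=0$. Conditioning first on $(A,U,V)$ and then on $(U,V)$ gives

$$
E\{R_A(R_Y-\beta_0R_A)\mid V\}=E\{R_A\xi_y(U,X)\mid V\}=\operatorname{Cov}\{\xi_a(U,X),\xi_y(U,X)\mid V\}.
$$

Since $Z\perp U\mid X$, this depends on $X$ alone, and so equals $\omega_0(X)-\beta_0\theta_0(X)$. Hence $E(g_i\mid V_i)=0$.

## C Proof of results in Section 3

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\xi_{\min}$ for the smallest eigenvalue. "W.p.a.1" means with probability approaching one. $E_X$ and $E_V$ denote expectation given all the $X_i$ and all the $V_i$, respectively. We pass from conditional moment bounds to $O_p$ bounds by Markov's inequality without comment.

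Let $\psi_i^0=(g_i^T,G_i^T)^T$. Let $\psi_i$ be the same vector with $(\bar\omega,\bar\theta)$ in place of $(\omega_0,\theta_0)$, and let $\hat\psi_i$ be its feasible version. Put $k=\sigma^{-d}$ and

$$
b_n=\|E[X(\bar\omega-\omega_0)(X)]\|+\|E[X(\bar\theta-\theta_0)(X)]\|,\qquad \epsilon_n=\frac{m+k}{\sqrt n}+b_n .
$$

We use three elementary facts. First, suppose $F_{ij}$ is a vector-valued function of independent observations $O_i,O_j$, with mean zero given either one. It is orthogonal to every such term except itself and $F_{ji}$, so

$$
E\Big\|\sum_{i\ne j}F_{ij}\Big\|^2\le2\sum_{i\ne j}E\|F_{ij}\|^2. \tag{S1}
$$

Second, under any probability measure, including an empirical one, Cauchy–Schwarz gives

$$
\|Eaa^T-Ebb^T\|\le\delta^2+2\delta\|Ebb^T\|^{1/2},\qquad \delta^2=E\|a-b\|^2. \tag{S2}
$$

Third, for i.i.d. vectors with $E\|a_i\|^4\le Cm^2$, summing the variances of the entries gives

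$$
\Big\|\frac1n\sum_ia_ia_i^T-Ea_1a_1^T\Big\|_F=O_p(m/\sqrt n). \tag{S3}
$$

### C.1 Regularity conditions

**Assumption 3** (kernel).

(i) $K$ is bounded and compactly supported, with integral one and first moment zero.

(ii) On the support of $X$, $f_0\ge c$ and $E(A^8+Y^8\mid X)f_0(X)\le C$.

(iii) If $d\ge1$, then $\sigma^4\sqrt{nm}\to0$ and $\sigma^d\sqrt n/(\sqrt m\log n)\to\infty$.

**Assumption 4.** $\xi_{\min}(n^{-1}\sum_iX_iX_i^T)\ge c$.

**Assumption 5.** For all $\beta\in B$, the eigenvalues of $\Omega(\beta)$ lie in $[c,C]$. Also $\|EG_iG_i^T\|\le C$.

### C.2 Lemmas

Lemmas S1–S4 handle the nuisance estimators, and Lemmas S5–S6 handle the CUE. Throughout this subsection we assume (1), Assumptions 1–5 and K(i), and $m^2/n\to0$.

These assumptions give $n\|G\|^2\asymp\mu_n^2$, $k\sqrt{m/n}\log n\to0$, and $k\ge1$ for large $n$. Jensen's inequality gives $E(R_A^8+R_Y^8\mid X)\le C$, so $\omega_0$ and $\theta_0$ are bounded. Since $\|W_i\|^2\le4m$ and $E(W\mid X)=0$,

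$$
E\psi_i=(0^T,G^T)^T,\qquad E\|\psi_i\|^4+E\|\psi_i^0\|^4\le Cm^2 .
$$

Let $\mathbf W$ and $\hat{\mathbf W}$ have rows $W_i^T$ and $\hat W_i^T$. Given the covariates, the $W_i$ are independent and centered. Thus, for any matrix $M$ determined by the covariates,

$$
E_X\|\mathbf W^TM\|_F^2\le4m\|M\|_F^2. \tag{S4}
$$

Let $P$ and $H$ be the $n\times n$ hat matrices for regression on $X$ and on $V$. Assumptions 2 and 4 give $\hat{\mathbf W}=\mathbf W-P\mathbf W$ and $P_{ii}\le C/n$. Row $i$ of $P\mathbf W=P(P\mathbf W)$ has norm at most $P_{ii}^{1/2}\|P\mathbf W\|_F$. So (S4) yields

$$
\|P\mathbf W\|_F^2=O_p(m),\quad \max_i\|\hat W_i-W_i\|^2=O_p(m/n),\quad \max_i\|\hat W_i\|^2=O_p(m). \tag{S5}
$$

The first lemma bounds the leverages without any assumption on the eigenvalues of $E(VV^T)$.

**Lemma S1.** $\sum_iH_{ii}^2=O_p(m^2/n)$.

*Proof.* Write $g_i=W_iu_i$, where $Eu_i^4\le C$. By (S2), (S3) and (S5), the matrix $n^{-1}\sum_i\hat W_i\hat W_i^Tu_i^2$ is within $o_p(1)$ of $\Omega$. Its smallest eigenvalue is therefore at least $c$ w.p.a.1.

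On that event, $N=\hat{\mathbf W}^T\hat{\mathbf W}$ is invertible, and $H_{ii}=P_{ii}+\ell_i$ with $\ell_i=\hat W_i^TN^{-1}\hat W_i$. Two applications of Cauchy–Schwarz give

$$
\|\ell\|^2\le\max_i\|\hat W_i\|^2\sum_i\|N^{-1}\hat W_i\|^2=O_p(m)\operatorname{tr}N^{-1},
$$

$$
cn\operatorname{tr}N^{-1}\le\sum_i\ell_iu_i^2\le\|\ell\|\,O_p(\sqrt n).
$$

Together they give $\|\ell\|=O_p(m/\sqrt n)$. Finally, $\sum_iP_{ii}^2\le C/n$. ∎

The next three lemmas treat both residual products at once. Let $(r_i,r_i',v_i,\bar v_i)$ denote either

$$
(R_{Ai},R_{Yi},\omega_0(X_i),\bar\omega(X_i))\quad\text{or}\quad(R_{Ai},R_{Ai},\theta_0(X_i),\bar\theta(X_i)).
$$

Dropping the subscript denotes the vector in $\mathbb R^n$. Put $a=Hr$ and $a'=Hr'$. By Assumption 2, the fitted residuals are $r-a$ and $r'-a'$. Their entrywise product is $p+D$, where

$$
p_i=r_ir_i',\qquad D_i=a_ia_i'-r_ia_i'-r_i'a_i .
$$

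**Lemma S2.** *We have $\|D\|=O_p(\sqrt m)$. If $w_1,\dots,w_n$ are vectors of any common dimension determined by $V_1,\dots,V_n$, then $\|\sum_iw_iD_i\|=O_p(m)\max_i\|w_i\|$.*

*Proof.* Let $\kappa_i=E_V(1+R_{Ai}^4+R_{Yi}^4)$. Since $E\kappa_i^2\le C$, Lemma S1 and Cauchy–Schwarz give $h:=\sum_iH_{ii}\kappa_i=O_p(m)$.

Under $E_V$, the pairs $(r_i,r_i')$ are independent and centered. Both $E_Vr_i^2r_j^2$ and $E_Vr_i^2r_j'^2$ are at most $(\kappa_i+\kappa_j)/2$. Using $\sum_jH_{ij}^2=H_{ii}\le1$, we obtain

$$
E_V\|a\|^2\le h,\qquad E_V\sum_ir_i^2a_i'^2=\sum_{i,j}H_{ij}^2E_Vr_i^2r_j'^2\le h,
$$

$$
E_V\sum_ia_i^4\le3\sum_{i,j,l}H_{ij}^2H_{il}^2\frac{\kappa_j+\kappa_l}2\le3h .
$$

The same bounds hold with $r$ and $r'$ exchanged. Hence $E_V\|D\|^2\le Ch$.

For the second claim, rescale so that $\|w_i\|\le1$. Then $\|\sum_iw_ia_ia_i'\|\le\|a\|\|a'\|=O_p(m)$. Next,

$$
\sum_iw_ir_ia_i'=\sum_iH_{ii}w_ir_ir_i'+\sum_{i\ne j}H_{ij}w_ir_ir_j'.
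$$

Under $E_V$, the first sum has mean norm at most $h$. By (S1), the second has mean squared norm at most $2h$. The term $\sum_iw_ir_i'a_i$ is symmetric. ∎

**Lemma S3.** *We have $\max_{i,j}|L_{ij}|=O_p(k/n)$, $\|L\|_F^2=O_p(k)$ and $\|Lv-\bar v\|^2=O_p(k)$.*

*Proof.* Hoeffding's (1963) inequality states that an average of $n$ independent variables in $[-M,M]$ falls more than $t$ below its mean with probability at most $\exp\{-nt^2/(2M^2)\}$.

Given $X_i$, the average $\hat f_i=n^{-1}\sum_jK_\sigma(X_i-X_j)$ has independent terms bounded by $Ck$. Its mean is $\bar f(X_i)+O(k/n)$, and $\bar f\ge c$. So $\hat f_i\ge\bar f(X_i)/2$ for all $i$, except with probability at most $n\exp(-cn/k^2)\to0$.

On this event, K(i) gives $L_{ij}=c_iK_{ij}/n$, where $0<c_i\le C$ and $K_{ij}=K_\sigma(X_i-X_j)/f_0(X_i)$. We have $|K_{ij}|\le Ck$, and for $i\ne j$,

$$
EK_{ij}^2=E\int_{\{f_0>0\}}\frac{K_\sigma(x-X_j)^2}{f_0(x)}\,dx\le Ck .
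$$

Since $k/n\to0$, the first two claims follow.

The rows of $L$ sum to one, so $(Lv-\bar v)_i=c_in^{-1}\sum_jK_{ij}(v_j-\bar v_i)$. Given $X_i$, the terms with $j\ne i$ are independent, and they are centered by the definition of $\bar v_i$. As $v_j$ and $\bar v_i$ are bounded, the sum over $j$ has second moment at most $C(nk+k^2)$. Summing over $i$ proves the third claim. ∎

**Lemma S4.**

$$
\Big\|\frac1{\sqrt n}\sum_i(\hat\psi_i-\psi_i)\Big\|=O_p(\sqrt m\,\epsilon_n),\qquad \frac1n\sum_i\|\hat\psi_i-\psi_i\|^2=O_p(\epsilon_n^2).
$$

*Proof.* Put $e=p-\bar v$ and $\hat e=(I-L)(p+D)$. Each block of $\hat\psi_i-\psi_i$ is a fixed linear combination of the two versions of $\hat W_i\hat e_i-W_ie_i$, so it suffices to bound these. Decompose

$$
\hat e-e=D-LD-L(p-v)-(Lv-\bar v).
$$

We bound each term before and after multiplication by $\mathbf W^T$.

(a) Lemma S2 gives $\|D\|=O_p(\sqrt m)$. With $w_i=W_i$, it gives $\|\mathbf W^TD\|=O_p(m^{3/2})$.

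(b) By Lemma S3, the largest column norm of $L$ is $O_p(k/\sqrt n)$. Taking the columns as the $w_i$ in Lemma S2 gives $\|LD\|=O_p(mk/\sqrt n)=O_p(\sqrt m)$. By (S4), $\|\mathbf W^TLD\|\le\|\mathbf W^TL\|_F\|D\|=O_p(m\sqrt k)$.

(c) Under $E_X$, the $p_j-v_j$ are independent and centered, with bounded variances. Hence $E_X\|L(p-v)\|^2\le C\|L\|_F^2=O_p(k)$. In

$$
\mathbf W^TL(p-v)=\sum_{i,j}L_{ij}W_i(p_j-v_j),
$$

the diagonal terms contribute $O_p(k\sqrt m)$ by the triangle inequality. By (S1) under $E_X$, the others contribute $O_p(\sqrt m\|L\|_F)=O_p(\sqrt{mk})$.

(d) Lemma S3 and (S4) give $\|Lv-\bar v\|=O_p(\sqrt k)$ and $\|\mathbf W^T(Lv-\bar v)\|=O_p(\sqrt{mk})$.

Since $\sqrt{mk}\le m+k$, these bounds add up to

$$
\|\hat e-e\|^2=O_p(m+k),\qquad \|\mathbf W^T(\hat e-e)\|=O_p\{\sqrt m(m+k)\}. \tag{S6}
$$

The vectors $X_ie_i$ are i.i.d. with bounded second moments, and their mean has norm at most $b_n$. Hence $\|Pe\|\le Cn^{-1/2}\|\sum_iX_ie_i\|=O_p(1+\sqrt n\,b_n)$. The first claim now follows from (S5), (S6) and

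$$
\hat{\mathbf W}^T\hat e-\mathbf W^Te=\mathbf W^T(\hat e-e)-(P\mathbf W)^T\{Pe+(\hat e-e)\}.
$$

For the second claim, $\|e\|^2=O_p(n)$, so

$$
\begin{aligned}
\sum_i\|\hat W_i\hat e_i-W_ie_i\|^2&\le2\max_i\|\hat W_i\|^2\|\hat e-e\|^2+2\max_i\|\hat W_i-W_i\|^2\|e\|^2\\
&=O_p\{m(m+k)\}=O_p(n\epsilon_n^2).\qquad∎
\end{aligned}
$$

We now turn to the objective. Let $T=B-\beta_0$, and write

$$
\Sigma=E\psi_i\psi_i^T=\begin{pmatrix}\Phi&\Gamma\\ \Gamma&\Lambda\end{pmatrix},\qquad \Phi_t=\Phi+2t\Gamma+t^2\Lambda,\qquad \mathcal I_t=nG^T\Phi_t^{-1}G .
$$

The block $\Gamma$ is symmetric because both halves of $\psi_i$ are multiples of $W_i$. The same is true of the corresponding block of $\hat\Sigma=n^{-1}\sum_i\hat\psi_i\hat\psi_i^T$. The last two lemmas assume

$$
\|\Sigma\|\le C,\qquad \inf_{t\in T}\xi_{\min}(\Phi_t)\ge c,\qquad \epsilon_n\to0, \tag{S7}
$$

which we verify in Section C.3. Under (S7), $\mathcal I_t\asymp\mu_n^2$ uniformly on $T$.

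For $z=(x^T,y^T)^T\in\mathbb R^{2m}$, put $\lambda=\Phi^{-1}x$ and $y_t=y-(2\Gamma+t\Lambda)\lambda$. Define three quadratic forms in $z$:

$$
q_t(z)=(x+ty)^T\Phi_t^{-1}(x+ty),\quad S(z)=\lambda^T(y-\Gamma\lambda),\quad J_t(z)=y_t^T\Phi_t^{-1}y_t-\lambda^T\Lambda\lambda .
$$

Since $x+ty=\Phi_t\lambda+ty_t$, we have the exact identity

$$
q_t(z)=\lambda^T\Phi_t\lambda+2t\lambda^Ty_t+t^2y_t^T\Phi_t^{-1}y_t=q_0(z)+2tS(z)+t^2J_t(z). \tag{S8}
$$

Let $\zeta=n^{-1/2}\sum_i\psi_i$ and $\hat\zeta=n^{-1/2}\sum_i\hat\psi_i$. Write $\zeta=\nu+\sum_i\delta_i$, where $\nu=(0^T,\sqrt nG^T)^T$ and $\delta_i=(\psi_i-E\psi_i)/\sqrt n$. Let $\hat S$ and $\hat J_t$ be $S(\hat\zeta)$ and $J_t(\hat\zeta)$ computed with $\hat\Sigma$ in place of $\Sigma$.

**Lemma S5.** *Under (S7), w.p.a.1 identity (4) holds for all $t\in T$. Moreover,*

$$
\sup_{t\in T}|\hat J_t-\mathcal I_t|=o_p(\mu_n^2),\qquad S(\zeta)=O_p(\mu_n),\qquad \hat S-S(\zeta)=O_p(\mu_n\sqrt m\,\epsilon_n).
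$$

*Proof.* Lemma S4, (S2) and (S3) give $\|\hat\zeta-\zeta\|=O_p(\sqrt m\,\epsilon_n)$ and $\|\hat\Sigma-\Sigma\|=O_p(\epsilon_n)$. So w.p.a.1 the estimated matrices $\Phi_t$ have uniformly bounded inverses, and (4) is (S8) evaluated at $(\hat\zeta,\hat\Sigma)$.

The matrices of $S$ and $J_t$ are polynomials in $t,\Gamma,\Lambda,\Phi^{-1}$ and $\Phi_t^{-1}$. By $M_1^{-1}-M_2^{-1}=M_1^{-1}(M_2-M_1)M_2^{-1}$, they are bounded and Lipschitz in $(t,\Sigma)$ in spectral norm, with constants free of $n$. Also $E\|\zeta-\nu\|^2\le Cm$. Hence $\|\zeta\|=O_p(\mu_n)$, while the first block of $\zeta$ has norm $O_p(\sqrt m)$. It follows that $\sup_t|\hat J_t-J_t(\zeta)|=O_p(\epsilon_n\mu_n^2)$.

In $S(\zeta)=\lambda^T(y-\Gamma\lambda)$, the two factors have norms $O_p(\sqrt m)$ and $O_p(\mu_n)$. Estimation changes them by $O_p(\sqrt m\,\epsilon_n)$ and $O_p(\mu_n\epsilon_n)$. This proves the bound on $\hat S-S(\zeta)$.

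It remains to study $S(\zeta)$ and $J_t(\zeta)$. For any $F(z)=z^TMz$ with $M$ symmetric, nonrandom and $\|M\|\le C$,

$$
F(\zeta)=F(\nu)+2\nu^TM\sum_i\delta_i+\sum_{i\ne j}\delta_i^TM\delta_j+\sum_iF(\delta_i).
$$

The second term has second moment at most $C\|\nu\|^2\le C\mu_n^2$. By (S1), the third has second moment at most $2\operatorname{tr}[\{M\operatorname{Var}(\psi_1)\}^2]\le Cm$. The fourth has mean $EF(\psi_1)-F(E\psi_1)=EF(\psi_1)+O(1)$ and variance at most $Cm^2/n$. Therefore

$$
F(\zeta)=F(\nu)+EF(\psi_1)+O_p(\mu_n). \tag{S9}
$$

The term $EF(\psi_1)$ vanishes for both forms. First,

$$
ES(\psi_1)=\operatorname{tr}(\Phi^{-1}\Gamma)-\operatorname{tr}(\Phi^{-1}\Gamma)=0 .
$$

Second, $Eq_t(\psi_1)=\operatorname{tr}(\Phi_t^{-1}\Phi_t)=m$ whenever $\Phi_t$ is invertible. So (S8) forces $EJ_t(\psi_1)=0$ for all such $t\ne0$, and by continuity for $t=0$.

Since $S(\nu)=0$ and $J_t(\nu)=\mathcal I_t$, (S9) gives $S(\zeta)=O_p(\mu_n)$ and $\mu_n^{-2}\{J_t(\zeta)-\mathcal I_t\}\xrightarrow{p}0$ for each $t\in T$. The last expression has Lipschitz constant $O_p(1)$ in $t$. A finite net of the compact set $T$ makes the convergence uniform. ∎

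Define

$$
s_n^2=\mathcal I_0+\operatorname{tr}\{\Phi^{-1}(\Lambda-GG^T-\Gamma\Phi^{-1}\Gamma)\}.
$$

The matrix in parentheses is the covariance of $y-\Gamma\Phi^{-1}x$ at $z=\psi_1$. Under (S7), the trace thus lies in $[0,Cm]$, and $s_n\asymp\mu_n$.

**Lemma S6.** *Under (S7) and $m^3/n\to0$, we have $S(\zeta)/s_n\xrightarrow{d}N(0,1)$.*

*Proof.* Fix $\tau\in\mathbb R$. Let $\delta_1^*,\dots,\delta_n^*$ be centered Gaussian vectors with the covariance of $\delta_1$, independent of each other and of the data. Both $E\|\delta_j\|^4$ and $E\|\delta_j^*\|^4$ are at most $Cm^2/n^2$.

We replace $\delta_j$ by $\delta_j^*$ one index at a time. The vector $\zeta^{(j)}=\nu+\sum_{l<j}\delta_l^*+\sum_{l>j}\delta_l$ is independent of both. Independent centered vectors satisfy

$$
E\Big\|\sum_la_l\Big\|^4\le\sum_lE\|a_l\|^4+3\Big(\sum_lE\|a_l\|^2\Big)^2,
$$

so $E\|\zeta^{(j)}\|^4\le C\mu_n^4$. For $\delta\in\{\delta_j,\delta_j^*\}$, write

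$$
\tau S(\zeta^{(j)}+\delta)/s_n=\tau S(\zeta^{(j)})/s_n+a+b .
$$

Here $a$ is linear in $\delta$ with $|a|\le C\|\zeta^{(j)}\|\|\delta\|/\mu_n$, and $b$ is quadratic in $\delta$ with $|b|\le C\|\delta\|^2$. For real $a,b$,

$$
\begin{aligned}
|e^{\mathrm i(a+b)}-(1+\mathrm ia+\mathrm ib-a^2/2)|&\le|e^{\mathrm ib}-1-\mathrm ib|+|b||e^{\mathrm ia}-1|+|e^{\mathrm ia}-1-\mathrm ia+a^2/2|\\
&\le C(|a|^3+|b|^{3/2}).
\end{aligned}
$$

The polynomial on the left has degree two in $\delta$. Its mean given $\zeta^{(j)}$ is therefore the same for $\delta_j$ and $\delta_j^*$. The right side has mean at most $C(m/n)^{3/2}$. Summing over $j$, with $\zeta^*=\nu+\sum_j\delta_j^*$, gives

$$
\big|Ee^{\mathrm i\tau S(\zeta)/s_n}-Ee^{\mathrm i\tau S(\zeta^*)/s_n}\big|\le C\sqrt{m^3/n}\to0 .
$$

Let $x^*,y^*$ be the blocks of $\zeta^*$. Then $S(\zeta^*)=N_1^TN_2$, where

$$
N_1=\Phi^{-1/2}x^*\sim N(0,I_m),\qquad N_2=\Phi^{-1/2}(y^*-\Gamma\Phi^{-1}x^*).
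$$

These vectors are jointly Gaussian and uncorrelated, hence independent. We have $E\|N_2\|^2=s_n^2$. With $\Xi=\operatorname{Var}(N_2)$, whose norm is bounded,

$$
\operatorname{Var}(\|N_2\|^2)=2\operatorname{tr}\Xi^2+4(EN_2)^T\Xi\,EN_2\le C\mu_n^2=o(s_n^4).
$$

Thus $\|N_2\|^2/s_n^2\xrightarrow{p}1$. Conditioning on $N_2$ gives

$$
Ee^{\mathrm i\tau S(\zeta^*)/s_n}=E\exp\{-\tau^2\|N_2\|^2/(2s_n^2)\}\to e^{-\tau^2/2}.\qquad∎
$$

### C.3 Proof of Theorem 1

Let $\Sigma^0=E\psi_i^0\psi_i^{0T}$. Assumption 5 gives $\|\Sigma^0\|\le C$, and K(ii) gives $E\|\psi_i-\psi_i^0\|^2\le Cm\rho_n^2\to0$. By (S2), $\|\Sigma-\Sigma^0\|\to0$, and so $\sup_{t\in T}\|\Phi_t-\Omega(\beta_0+t)\|\to0$.

Also $b_n\le C\rho_n$, so $\sqrt m\,\epsilon_n=\sqrt{m^3/n}+o(1)$. In particular, (S7) holds for large $n$ when $m^2/n\to0$.

#### C.3.1 Consistency

Put $\hat t=\hat\beta-\beta_0$. Since $\hat Q(\hat\beta)\le\hat Q(\beta_0)$, identity (4) gives $2\hat t\hat S+\hat t^2\hat J_{\hat t}\le0$. By Lemma S5, $\inf_{t\in T}\hat J_t\ge c\mu_n^2$ w.p.a.1, and therefore

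$$
|\hat t|\le\frac{2|\hat S|}{c\mu_n^2}=O_p\Big(\frac{1+\sqrt m\,\epsilon_n}{\mu_n}\Big). \tag{S10}
$$

This is $o_p(1)$, because $\mu_n\to\infty$, $\sqrt m\le C\mu_n$ and $\epsilon_n\to0$.

#### C.3.2 Asymptotic normality

Now $\sqrt m\,\epsilon_n\to0$. Thus $\hat S=S(\zeta)+o_p(\mu_n)$ by Lemma S5, and $\hat t=O_p(1/\mu_n)$ by (S10). The point $t^*=-\hat S/\mathcal I_0$ is also $O_p(1/\mu_n)$. It lies in $T$ w.p.a.1, since $\beta_0$ is interior to $B$.

At both $t=\hat t$ and $t=t^*$, Lemma S5 and $|\mathcal I_t-\mathcal I_0|\le C\mu_n^2|t|$ give

$$
2t\hat S+t^2\hat J_t=\mathcal I_0(t-t^*)^2-\mathcal I_0t^{*2}+o_p(1).
$$

The left side is no larger at $\hat t$ than at $t^*$, so $\mathcal I_0(\hat t-t^*)^2=o_p(1)$. Lemma S6 now yields

$$
\frac{\mathcal I_0}{s_n}(\hat\beta-\beta_0)=-\frac{S(\zeta)}{s_n}+o_p(1)\xrightarrow{d}N(0,1). \tag{S11}
$$

Finally, replace $\Sigma$ by $\Sigma^0$ in $\mathcal I_0$ and $s_n^2$. They become

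$$
nG^T\Omega^{-1}G\qquad\text{and}\qquad nG^T\Omega^{-1}G+E(G_i^{\perp T}\Omega^{-1}G_i^\perp).
$$

Since $\|\Sigma-\Sigma^0\|\to0$, each changes by $o(n\|G\|^2+m)=o(\mu_n^2)$, and hence by a factor tending to one. This turns (S11) into (3). ∎
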